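\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\A}{\mathcal{A}}
\newcommand*{\C}{\mathcal{C}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\Hom}{\operatorname{Hom}}
\newcommand*{\Eq}{\operatorname{Eq}}
\newcommand*{\Sh}{\operatorname{Sh}}
\newcommand*{\CompHaus}{\mathsf{CompHaus}}
\newcommand*{\Profinite}{\mathsf{Profinite}}
\newcommand*{\Stonean}{\mathsf{Stonean}}

\title{A short proof that three definitions of condensed sets agree}
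\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condensed sets can be defined as sheaves for the coherent topology on compact
Hausdorff spaces, on profinite spaces or on Stonean spaces. On each of these
sites the sheaf condition can be made explicit, and the three categories of
sheaves are equivalent. We give a short, self-contained proof of these known
theorems. If $BT$ is the Stone--\v{C}ech compactification of the discrete space
underlying $T$, we extend a sheaf $Y$ on Stonean spaces by taking the equalizer
of $Y\circ B\rightrightarrows Y\circ B\circ B$. Both terms are sheaves because
surjections of sets have sections, and a single computation shows that extension
is inverse to restriction on both sides. No comparison lemma or Kan extension is
used, and the argument applies to sheaves with values in any category with
finite limits.
\end{abstract}

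\maketitle

\section{Introduction}

In the condensed mathematics of Clausen and Scholze~\cite{condensed}, the role
of topological spaces is played by sheaves on a site of compact Hausdorff
spaces. Several sites are in use, and one constantly moves between them: the
largest contains the spaces of geometric interest, while on the smallest the
sheaf condition almost disappears.

The results that permit this go back to
\cite[Definition~1.2, Propositions~2.3 and~2.8]{condensed}, where it is
explained why a sheaf is determined by its restriction to the smaller site, the
remaining verifications being left to the reader. Asgeirsson, Brasca, Kuhn,
Nuccio and Topaz~\cite{ABKNT} gave a complete and formally verified treatment.
They obtain the sheaf conditions by relating the regular, extensive and coherent
topologies on an abstract category, and they obtain the equivalences from a
version of the comparison lemma \cite[Expos\'e~III]{SGA4}; for the latter route
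see also \cite[\S2.3]{BRS}.

The closest work to ours is the elementary proof of Rodr\'iguez Ban\'us and
Xarles~\cite{RX}, who take the explicit sheaf condition as a definition and
compare compact Hausdorff spaces with Stone--\v{C}ech compactifications of
discrete spaces. Write $BT$ for the compactification of $T$ made discrete. They
extend a presheaf $Y$ by the formula
\[
  T\longmapsto \Eq\bigl(Y(BT)\rightrightarrows Y(B(BT\times_T BT))\bigr).
\]
They observe that the first term satisfies descent along surjections. The
hardest step of their proof is to pass from this to descent for the equalizer,
which they do by a diagram chase with several auxiliary lifts.
Yamazaki~\cite{yamazaki} follows a similar plan and obtains descent by commuting
equalizers, but his argument treats $BT\times_TBT$ as extremally disconnected,
which it need not be.\footnote{For the convergent sequence $T=\N\cup\{\infty\}$,
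the fibre of the first projection over the isolated point $\infty\in BT$ is a
clopen copy of $\{\infty\}\sqcup(\beta\N\setminus\N)$.}

Our simplification consists in removing the fibre product from the formula. We
use instead
\begin{equation}\label{eq:intro}
  EY(T)=\Eq\bigl(Y(BT)\rightrightarrows Y(BBT)\bigr).
\end{equation}
The second term now has the same form as the first, with $Y\circ B$ in place of
$Y$. Hence both are sheaves, and so is their equalizer. Moreover, the two
isomorphisms making up the equivalence become instances of one statement, which
rests on a one-line computation. The diagram $BBT\rightrightarrows BT\to T$ is
itself classical: it is the canonical presentation of an algebra over a monad,
as in Beck's theorem \cite[\S\S VI.7 and~VI.9]{maclane}, and \eqref{eq:intro} is
analogous to the beginning of Godement's resolution~\cite{godement}.

The paper is organized as follows. In~\S\ref{sec:preliminaries} we set up
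notation and prove two classical lemmas on extremally disconnected spaces.
In~\S\ref{sec:effective} and~\S\ref{sec:topology} we identify the finite
effective epimorphic families and the covering sieves. In~\S\ref{sec:sheaves} we
prove one sheaf criterion for all three sites (Proposition~\ref{prop:criterion}),
without introducing the regular or the extensive topology. Up to that point the
statements are known, and we prove them directly so that the paper relies only
on basic category theory and point-set topology. The construction~\eqref{eq:intro}
is studied in~\S\ref{subsec:extension}, and in~\S\ref{sec:condensed} we deduce
the main theorems.

These concern the following full subcategories of topological spaces:
\begin{itemize}
  \item $\CompHaus$, the compact Hausdorff spaces;
  \item $\Profinite$, the compact Hausdorff spaces that are totally disconnected;
  \item $\Stonean$, the compact Hausdorff spaces that are extremally
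  disconnected, meaning that open subsets have open closures.
\end{itemize}
A presheaf $X$ on one of them \emph{preserves finite products} if
$X(\coprod_iT_i)\to\prod_iX(T_i)$ is an isomorphism for all finite families
$(T_i)$, the empty one included. We prove the two main theorems of~\cite{ABKNT}
(Theorems~7.4 and~7.7 there, Theorems~\ref{thm:sheaves}
and~\ref{thm:equivalence} below).

\begin{theorem_no}
A presheaf of sets $X$ on $\CompHaus$ or on $\Profinite$ is a sheaf for the
coherent topology exactly when it preserves finite products and
\[
  X(T)\longrightarrow X(S)\rightrightarrows X(S\times_TS)
\]
is an equalizer for each surjection $S\to T$ in that category. On $\Stonean$,
the sheaves for the coherent topology are exactly the presheaves that preserve
finite products.
\end{theorem_no}

\begin{theorem_no}
For the coherent topologies, both restriction functors
\[
  \Sh(\CompHaus)\longrightarrow\Sh(\Profinite)\longrightarrow\Sh(\Stonean)
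\]
are equivalences of categories.
\end{theorem_no}

Since \eqref{eq:intro} is a finite limit, sets can be replaced in both theorems
by any category with finite limits (Corollary~\ref{cor:values}). The results on
abstract categories from which~\cite{ABKNT} derives these theorems are neither
used nor reproved here.

\section{Preliminaries}\label{sec:preliminaries}

Throughout, $\C$ is one of $\CompHaus$, $\Profinite$ and $\Stonean$, maps of
spaces are continuous, and $f^*$ stands for $X(f)$ when $X$ is a presheaf. We
assume the axiom of choice. As in~\cite{ABKNT}, spaces lie in a fixed universe;
presheaves may take values in a larger one.

\subsection{Sieves and sheaves}
A \emph{sieve} $R$ on an object $T$ is a set of morphisms with target $T$ that is
stable under precomposition. Its pullback along $g\colon T'\to T$ is
$g^*R=\{h : gh\in R\}$. A \emph{Grothendieck topology} singles out
\emph{covering} sieves, subject to three axioms:
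\begin{enumerate}[label=GT-\arabic*)]
  \item\label{GT1} the sieve of all morphisms to $T$ is covering;
  \item\label{GT2} pullbacks of covering sieves are covering;
  \item\label{GT3} if $R$ and $R'$ are sieves on $T$, with $R$ covering and
  $g^*R'$ covering for all $g\in R$, then $R'$ is covering.
\end{enumerate}
By~\ref{GT1} and~\ref{GT3}, a sieve containing a covering sieve is covering.

A \emph{matching family} for a presheaf $X$ on a sieve $R$ consists of elements
$x_g\in X(Z)$, one for each $g\colon Z\to T$ in $R$, such that $h^*x_g=x_{gh}$
for all $h$ with target $Z$. The presheaf is a \emph{sheaf} if, for each matching
family on a covering sieve, there is a unique $x\in X(T)$ with $g^*x=x_g$ for all
$g\in R$.

\subsection{Stonean spaces}
Recall that compact Hausdorff spaces are regular and that maps between them are
closed. In particular, surjections are quotient maps and bijections are
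homeomorphisms. In a Stonean space, distinct points are separated by the closure
of an open set, so $\Stonean\subseteq\Profinite$. Each $\C$ contains the point
and is stable under finite disjoint unions and clopen subspaces. The categories
$\CompHaus$ and $\Profinite$ are also stable under closed subspaces and finite
products, hence under fibre products.

A discrete space $D$ is dense in its Stone--\v{C}ech compactification $\beta D$,
and a map from $D$ to a compact Hausdorff space extends uniquely to $\beta D$.
By this universal property, $\beta$ is a functor that preserves finite disjoint
unions.

\begin{lemma}\label{lem:beta}
If $D$ is discrete, then $\beta D$ is Stonean.
\end{lemma}
\begin{proof}
Let $V\subseteq\beta D$ be open. Extending the indicator function
$D\to\{0,1\}$ of $V\cap D$ gives a clopen set $W$ with $W\cap D=V\cap D$. As $D$
is dense and $V,W$ are open,
$\overline V=\overline{V\cap D}=\overline{W\cap D}=W$.
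\end{proof}

For $T$ compact Hausdorff, let $T^\delta$ be the underlying discrete space, put
$BT=\beta(T^\delta)$, and let $\eps_T\colon BT\to T$ be the surjection extending
the identity map $T^\delta\to T$. The functor $B\colon\CompHaus\to\Stonean$
preserves finite disjoint unions, and for each $f\colon S\to T$ we have
\begin{equation}\label{eq:nat}
  f\circ\eps_S=\eps_T\circ Bf,
\end{equation}
because the two sides agree on $S^\delta$.

The next lemma, and the use of a minimal closed subset to prove it, are due to
Gleason~\cite{gleason}.

\begin{lemma}\label{lem:gleason}
A surjection $\pi\colon S\to T$ from a compact Hausdorff space to a Stonean space
has a section.
\end{lemma}
\begin{proof}
The fibres of $\pi$ are compact, so the closed subsets of $S$ that map onto $T$
are stable under intersections of chains. By Zorn's lemma we may replace $S$ by a
minimal one. It then suffices to show that $\pi$ is injective.

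Suppose that $s_1\neq s_2$ have the same image $t$. Taking complements of
disjoint open neighbourhoods, write $S=A_1\cup A_2$ with $A_i$ closed and
$s_i\notin A_i$. Put $W_1=\overline{T\setminus\pi(A_2)}$ and
$W_2=T\setminus W_1$. These sets are clopen since $T$ is Stonean, and
$W_i\subseteq\pi(A_i)$ since the $\pi(A_i)$ are closed with union $T$. Thus the
closed set
\[
  \bigl(A_1\cap\pi^{-1}W_1\bigr)\cup\bigl(A_2\cap\pi^{-1}W_2\bigr)
\]
maps onto $T$. It omits $s_i$ for the index $i$ with $t\in W_i$, contradicting
minimality.
\end{proof}

\section{Effective epimorphisms}\label{sec:effective}

\begin{definition}
A family $(f_i\colon S_i\to T)$ in $\C$ is \emph{effective epimorphic} if the
following holds. Whenever morphisms $e_i\colon S_i\to W$ of $\C$ satisfy
$e_ia=e_jb$ for all $a\colon Z\to S_i$ and $b\colon Z\to S_j$ in $\C$ with
$f_ia=f_jb$, there is a unique $d\colon T\to W$ with $df_i=e_i$ for all $i$.
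We call $(f_i)$ a \emph{cover} if it is finite and jointly surjective.
\end{definition}

\begin{proposition}\label{prop:effective}
A finite family $(f_i\colon S_i\to T)$ in $\C$ is effective epimorphic if and
only if it is a cover.
\end{proposition}
\begin{proof}
Let $(f_i)$ be a cover and let $(e_i)$ be as in the definition. Taking $Z$ to be
a point, we see that $\coprod_iS_i\to W$ is constant on the fibres of the
quotient map $\coprod_iS_i\to T$. It therefore factors uniquely through $T$.

Conversely, let $(f_i)$ be effective epimorphic, and suppose that some $t\in T$
lies outside the closed set $\bigcup_if_i(S_i)$. By regularity, this set has an
open neighbourhood whose closure $W$ omits $t$. The space $W$ belongs to $\C$: it
is closed in $T$, and clopen if $T$ is Stonean. Write $f_i=\iota e_i$, where
$\iota\colon W\to T$ is the inclusion. Since $\iota$ is injective, the definition
applies to $(e_i)$ and gives $d\colon T\to W$ with $\iota df_i=f_i$ for all $i$.
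Uniqueness, applied to $(f_i)$ itself, forces $\iota d=\id_T$. This contradicts
$t\notin W$.
\end{proof}

\section{The coherent topology}\label{sec:topology}

\begin{lemma}\label{lem:refine}
Given a cover $(f_i\colon S_i\to T)$ and a morphism $g\colon T'\to T$ in $\C$,
there are a cover $(h_i\colon S_i'\to T')$ in $\C$ and maps
$k_i\colon S_i'\to S_i$ with $gh_i=f_ik_i$.
\end{lemma}
\begin{proof}
Take $S_i'=B(T'\times_TS_i)$, with the fibre product formed in $\CompHaus$, and
let $h_i$ and $k_i$ be $\eps$ followed by the two projections.
\end{proof}

Together with Proposition~\ref{prop:effective}, this says that $\C$ is
precoherent in the terminology of~\cite{ABKNT}.

\begin{definition}
The \emph{coherent topology} on $\C$ is the smallest Grothendieck topology in
which each finite effective epimorphic family generates a covering sieve. From
now on sheaves on $\C$ are taken for this topology, and $\Sh(\C)$ denotes their
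category.
\end{definition}

\begin{proposition}\label{prop:sieves}
A sieve is covering for the coherent topology on $\C$ if and only if it contains
a cover.
\end{proposition}
\begin{proof}
Sieves containing a cover are covering by Proposition~\ref{prop:effective}. For
the converse, by the same proposition and minimality, it is enough that these
sieves form a Grothendieck topology. Identities are covers, which
gives~\ref{GT1}, and Lemma~\ref{lem:refine} gives~\ref{GT2}. As for~\ref{GT3}, if
$R$ contains a cover $(f_i)$ and each $f_i^*R'$ contains a cover $(g_{ij})_j$,
then $R'$ contains the cover $(f_ig_{ij})_{i,j}$.
\end{proof}

\section{Sheaves}\label{sec:sheaves}

\subsection{Descent along a morphism}

\begin{definition}
Let $X$ be a presheaf on any category and $\pi\colon S\to T$ a morphism. An
element $y\in X(S)$ is \emph{$\pi$-compatible} if $a^*y=b^*y$ for all
$a,b\colon Z\to S$ with $\pi a=\pi b$. We say that $X$ \emph{satisfies descent
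along} $\pi$ if $\pi^*$ is a bijection from $X(T)$ onto the set of
$\pi$-compatible elements.
\end{definition}

\begin{remark}\label{rem:kernel}
If $S\times_TS$ exists, each such pair $(a,b)$ factors through the pair of
projections. Descent along $\pi$ then means that the following diagram is an
equalizer:
\begin{equation}\label{eq:descent}
  X(T)\xrightarrow{\ \pi^*\ } X(S)\rightrightarrows X(S\times_TS).
\end{equation}
\end{remark}

\begin{lemma}\label{lem:split}
If $\pi$ has a section $s$, then all presheaves satisfy descent along $\pi$.
\end{lemma}
\begin{proof}
The map $\pi^*$ is injective since $s^*\pi^*=\id$. If $y$ is $\pi$-compatible,
the pair $(\id,s\pi)$ gives $y=\pi^*s^*y$.
\end{proof}

\subsection{Coherent sheaves}

\begin{proposition}\label{prop:criterion}
A presheaf $X$ on $\C$ is a sheaf if and only if it preserves finite products and
satisfies descent along all surjections of $\C$.
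\end{proposition}
\begin{proof}
Let $X$ be a sheaf and $(f_i\colon S_i\to T)$ a cover. If elements
$x_i\in X(S_i)$ satisfy $a^*x_i=b^*x_j$ whenever $f_ia=f_jb$, then
$x_{f_ia}=a^*x_i$ defines a matching family on the sieve generated by the cover.
Hence there is a unique $x\in X(T)$ with $f_i^*x=x_i$ for all $i$. For a single
surjection, this is descent. For the empty cover of $\emptyset$, it says that
$X(\emptyset)$ is a point. For the inclusions $S_i\to\coprod_iS_i$ the condition
on $(x_i)$ is then automatic, as $f_ia=f_jb$ implies either that $i=j$ and $a=b$,
or that $a$ and $b$ have empty domain. So $X$ preserves finite products.

Conversely, assume the two conditions. For any cover $(S_i\to T)$ the map
$X(T)\to X(\coprod_iS_i)\cong\prod_iX(S_i)$ is injective, so
\begin{equation}\label{eq:sep}
  \text{two elements that agree on a cover are equal.}\tag{$*$}
\end{equation}
Let $(x_g)$ be a matching family on a covering sieve $R$. By
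Proposition~\ref{prop:sieves}, $R$ contains a cover $(f_i\colon S_i\to T)$. Let
$\pi\colon S=\coprod_iS_i\to T$ be the induced surjection, and let $y\in X(S)$
have components $x_{f_i}$. If $a,b\colon Z\to S$ satisfy $\pi a=\pi b$, and $u$
is the inclusion in $Z$ of one of the clopen sets $a^{-1}S_i\cap b^{-1}S_j$, then
\[
  u^*a^*y=x_{\pi au}=x_{\pi bu}=u^*b^*y.
\]
By~\eqref{eq:sep}, $y$ is $\pi$-compatible, so $y=\pi^*x$ for some $x\in X(T)$;
that is, $f_i^*x=x_{f_i}$ for all $i$. Given $g\in R$, choose $h_i,k_i$ as in
Lemma~\ref{lem:refine}. Then $h_i^*g^*x=k_i^*x_{f_i}=x_{gh_i}=h_i^*x_g$, and
\eqref{eq:sep} gives $g^*x=x_g$. The uniqueness of $x$ also follows
from~\eqref{eq:sep}.
\end{proof}

\subsection{Extending sheaves from Stonean spaces}\label{subsec:extension}

By~\eqref{eq:nat}, the two maps $\eps_{BT}$ and $B\eps_T$ from $BBT$ to $BT$ are
natural in $T$, and
\begin{equation}\label{eq:fork}
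  \eps_T\circ\eps_{BT}=\eps_T\circ B\eps_T.
\end{equation}

\begin{definition}
For a presheaf $Y$ on $\Stonean$, let $EY$ be the equalizer of the two resulting
morphisms $Y\circ B\rightrightarrows Y\circ B\circ B$ of presheaves on $\C$. Thus
\[
  EY(T)=\bigl\{\,y\in Y(BT) : \eps_{BT}^*\,y=(B\eps_T)^*y\,\bigr\}.
\]
This is functorial in $Y$, and the formula does not depend on $\C$.
\end{definition}

\begin{proposition}\label{prop:E_sheaf}
Let $\C$ be $\CompHaus$ or $\Profinite$. If a presheaf $Y$ on $\Stonean$
preserves finite products, then $EY$ is a sheaf on $\C$.
\end{proposition}
\begin{proof}
We first check that $Y\circ B$ is a sheaf, following
\cite[Proposition~3.7]{RX}. It preserves finite products because $B$ preserves
finite disjoint unions. Let $\pi\colon S\to T$ be a surjection. Since
$(S\times_TS)^\delta=S^\delta\times_{T^\delta}S^\delta$, the
diagram~\eqref{eq:descent} for $Y\circ B$ and $\pi$ is the same as that for the
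presheaf $Y\circ\beta$ on discrete spaces and the map $S^\delta\to T^\delta$.
This map has a section, so the diagram is an equalizer by Lemma~\ref{lem:split}.
Proposition~\ref{prop:criterion} now applies.

The restriction of $Y\circ B$ to $\Stonean$ again preserves finite products.
Using it in place of $Y$, we find that $Y\circ B\circ B$ is a sheaf too. Finally,
the equalizer of two morphisms of sheaves is a sheaf: a matching family glues
uniquely in the source, and the two images of the result coincide by uniqueness
of gluing in the target.
\end{proof}

\begin{proposition}\label{prop:unit}
Let $X$ be a sheaf on any of the three categories $\C$, and let $Y$ be its
restriction to $\Stonean$. The maps $\eps_T^*$ define an isomorphism $X\cong EY$
of presheaves on $\C$, natural in $X$.
\end{proposition}
\begin{proof}
Naturality in $T$ follows from~\eqref{eq:nat}, and naturality in $X$ is clear.
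Since $X$ satisfies descent along $\eps_T$, it remains to see that $EY(T)$ is the
set of $\eps_T$-compatible elements of $X(BT)$. These elements lie in $EY(T)$
by~\eqref{eq:fork}. Conversely, for $y\in EY(T)$ and $a\colon Z\to BT$ in $\C$,
equation~\eqref{eq:nat} gives
\[
  \eps_Z^*\,a^*y=(Ba)^*\,\eps_{BT}^*\,y=(Ba)^*(B\eps_T)^*y
  =\bigl(B(\eps_Ta)\bigr)^*y.
\]
The map $\eps_Z^*$ is injective, by descent along $\eps_Z$. Hence $a^*y$ depends
only on $\eps_Ta$, which is to say that $y$ is $\eps_T$-compatible.
\end{proof}

\begin{remark}
Compared with~\cite{RX}, the second paragraph of the proof of
Proposition~\ref{prop:E_sheaf} replaces both the study of the functor
$B(BT\times_TBT)$ (Proposition~2.3 there, with its corollaries) and the diagram
chase of Proposition~3.9. Our Proposition~\ref{prop:unit} does the work of their
Propositions~1.6, 3.8 and~3.10.
\end{remark}

\section{Condensed mathematics}\label{sec:condensed}

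A \emph{condensed set} is an object of $\Sh(\CompHaus)$. The two theorems of the
introduction, which give its other descriptions, now follow.

\begin{theorem}\label{thm:sheaves}
Let $X$ be a presheaf of sets on $\C$.
\begin{enumerate}[label=\textup{\alph*)}]
  \item For $\C=\CompHaus$ or $\C=\Profinite$, it is a sheaf if and only if it
  preserves finite products and \eqref{eq:descent} is an equalizer for each
  surjection $\pi\colon S\to T$ of $\C$.
  \item For $\C=\Stonean$, it is a sheaf if and only if it preserves finite
  products.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:criterion}. In the first case, descent is the
equalizer condition by Remark~\ref{rem:kernel}. In the second, descent along
surjections always holds by Lemmas~\ref{lem:gleason} and~\ref{lem:split}.
\end{proof}

\begin{theorem}\label{thm:equivalence}
The restriction functors $\Sh(\CompHaus)\to\Sh(\Profinite)\to\Sh(\Stonean)$ are
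equivalences. For $\C=\CompHaus$ or $\C=\Profinite$, the functor $E$ is a
quasi-inverse of $\Sh(\C)\to\Sh(\Stonean)$.
\end{theorem}
\begin{proof}
Restriction takes sheaves to sheaves by Theorem~\ref{thm:sheaves}, and so does
$E$ by Proposition~\ref{prop:E_sheaf}. Proposition~\ref{prop:unit}, applied first
on $\C$ and then on $\Stonean$, gives natural isomorphisms
\[
  X\cong E(X|_{\Stonean})\quad\text{and}\quad Y\cong (EY)|_{\Stonean}
\]
for $X\in\Sh(\C)$ and $Y\in\Sh(\Stonean)$. This proves the second assertion. Thus
$\Sh(\Profinite)\to\Sh(\Stonean)$ and the composite
$\Sh(\CompHaus)\to\Sh(\Stonean)$ are equivalences, and therefore so is
$\Sh(\CompHaus)\to\Sh(\Profinite)$.
\end{proof}

A presheaf $X$ with values in a category $\A$ is called a sheaf if
$\Hom(M,X(-))$ is a sheaf of sets for each object $M$ of $\A$.

\begin{corollary}\label{cor:values}
Theorems~\ref{thm:sheaves} and~\ref{thm:equivalence} hold for presheaves with
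values in any category $\A$ that has finite limits.
\end{corollary}
\begin{proof}
Define $EY$ by taking the equalizer in $\A$; the natural morphism
$X\to E(X|_{\Stonean})$ exists by~\eqref{eq:fork}. The functors $\Hom(M,-)$
preserve limits, so they commute with $E$, and together they detect limit
diagrams and isomorphisms. Theorem~\ref{thm:sheaves} and
Propositions~\ref{prop:E_sheaf} and~\ref{prop:unit} for $\A$ therefore follow
from the case of sets, and the proof of Theorem~\ref{thm:equivalence} is
unchanged.
\end{proof}

\begin{remark}
Instead of fixing a universe, one may follow~\cite{condensed} and use spaces of
cardinality less than an uncountable strong limit cardinal $\kappa$. The proofs
are the same: we have only formed finite disjoint unions, subspaces of finite
products, and spaces $BT$, and $|BT|\le 2^{2^{|T|}}<\kappa$ when $|T|<\kappa$.
\end{remark}

\end{document}
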